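\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bolde}{\mathbf{e}}
\newcommand{\boldg}{\mathbf{g}}
\newcommand{\boldq}{\mathbf{q}}
\newcommand{\boldu}{\mathbf{u}}
\newcommand{\boldv}{\mathbf{v}}
\newcommand{\boldw}{\mathbf{w}}
\newcommand{\boldx}{\mathbf{x}}
\newcommand{\boldy}{\mathbf{y}}
\newcommand{\boldz}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{A Short Proof for Approximate Private Inference in Quantized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textit{private inference}, a server evaluates its model on the data of a user, and each side tries to disclose little to the other. For models with~$\pm1$ weights, Deng and Raviv showed that a server which tolerates a bounded error can leak less than exact computation permits. Their analysis computes a least-squares solution using Hadamard matrices and Kronecker products, and then bounds the residual through an integer program.

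We prove the same guarantees, for the same algorithm, by expanding a single square. The proof applies to every number of blocks and to blocks of any sizes, and needs no Hadamard matrix. We also give a short proof of a stronger form of their lower bound. A separate argument removes a logarithmic gap which they left open.
\end{abstract}

\begin{IEEEkeywords}
Private inference, information-theoretic privacy, quantized models.
\end{IEEEkeywords}

\pagestyle{plain}

\section{Introduction}
A trained model and the data it is applied to often belong to different parties. The server that owns the model regards the weights as proprietary, the user regards the data as confidential, and yet a prediction depends on both. Many models begin by taking the inner product of a weight vector with the data, so a basic question is how much the two parties must disclose in order to compute this product.

Most answers to this question are cryptographic (e.g.,~\cite{cryptonets,secureml}). Raviv, Bitar, and Yaakobi~\cite{RBY} gave an information-theoretic one for \textit{quantized} weights, and found the optimal tradeoff between the leakages of the two parties under exact computation. Deng and Raviv~\cite{DR} then showed that \textit{approximate} computation beats this tradeoff. Their server flips a few weights at random before forming its query, and later applies the best linear decoder to the answer. Their main result bounds the error of this algorithm and determines its leakage. A later paper by Deng, Ramkumar, Bitar, and Raviv~\cite{DRBR} presents exact protocols in which the user sends one inner product for each block of coordinates.

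In this work we give a short proof of the main result of~\cite{DR}. The original proof, the only one we know of, derives a formula for the error of the best decoder and maximizes it over all patterns of flips. We observe that both steps can be skipped, since multiplying the flipped weight vector by one fixed scalar already achieves the claimed error. This observation replaces Lemmas~2--5 of~\cite{DR}, their supporting derivations, the integer program, and its solution by Lagrange multipliers. The algorithm is that of~\cite{DR}, and our privacy calculation is a condensed version of theirs.

Section~\ref{section:preliminaries} fixes the model and states the result to be proved. Section~\ref{section:main} contains the entire proof. Section~\ref{section:lowerbound}, which that proof does not use, reproves and strengthens the lower bound of~\cite{DR}.

\section{Preliminaries}\label{section:preliminaries}
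\subsection{Problem statement and previous work}
The weights~$\boldw$ of the server are a sample of a uniform random variable~$W$ on~$\{\pm1\}^n$, and the data of the user is a vector~$\boldx\in\bR^n$. The server publishes a query~$\boldq\sim Q$, computed from~$\boldw$ and from private randomness. The query determines vectors~$\boldv_1,\ldots,\boldv_\ell\in\bR^n$, where~$1\le\ell\le n$. The user returns the numbers~$\boldv_i\boldx^\intercal$, from which the server estimates~$\boldw\boldx^\intercal$. As in~\cite{RBY,DR}, three quantities should be small.
\begin{itemize}
    \item \textbf{Publication cost}: the length of~$\boldq$ in bits.
    \item \textbf{Server-privacy}: the leakage~$I(W;Q)$.
    \item \textbf{User-privacy}: the number~$\ell$ of returned values.
\end{itemize}
For exact retrieval the tradeoff of~\cite{RBY} reads~$I(W;Q)+\ell\ge n$, and it is attained with publication cost~$n-\ell$.

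Fix a partition of~$[n]\triangleq\{1,\ldots,n\}$ into nonempty blocks~$S_1,\ldots,S_t$, and a number~$0\le h\le n/2$. Writing~$w_H$ for the number of~$-1$ entries, let~$\Gamma$ consist of all~$\boldg\in\{\pm1\}^n$ with
\begin{align*}
    w_H(\boldg)\le h\quad\text{and}\quad w_H(\boldg\vert_{S_i})<|S_i|/2\text{ for all }i\in[t].
\end{align*}
Our goal is the following result. The algorithm it refers to is recalled in Section~\ref{section:algorithm}.

\begin{theorem}[{\cite[Thms.~2 and~3]{DR}}]\label{theorem:DR}
    Suppose that all blocks have size~$n/t$ and that a Hadamard matrix of order~$t$ exists. Then the algorithm of Deng and Raviv has publication cost~$n-t$, user-privacy~$t$, error at most~$2\norm{\boldx}_2\sqrt{h(1-h/n)}$, and leakage~$I(W;Q)=n-t-\log|\Gamma|$.
\end{theorem}

\subsection{Mathematical background}
Vectors are rows and logarithms are binary. Hamming and Euclidean distances are written~$d_H$ and~$d_2$. The entrywise product~$\oplus$ makes~$\{\pm1\}^n$ a group, and the vectors that are constant on every block form a subgroup~$V$ of size~$2^t$. The coset~$V\oplus\boldz$ consists of the vectors obtained from~$\boldz$ by negating entire blocks, and there are~$2^{n-t}$ cosets.

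Let~$R(\boldz)$ be the space of real vectors whose restriction to each block~$S_i$ is a multiple of~$\boldz\vert_{S_i}$. It has dimension~$t$ and contains~$\boldz$. Negating a block of~$\boldz$ does not change it, so it depends only on the coset~$V\oplus\boldz$. Finally, recall that the orthogonal projection of a vector onto a subspace is the point of the subspace nearest to that vector.

\section{Bounding the Error Along a Single Line}\label{section:main}
\subsection{Overview}
The server perturbs~$\boldw$ into~$\boldz=\boldw\oplus\boldg$ and reveals only the coset of~$\boldz$. The answer lets it compute the product of~$\boldx$ with any vector of~$R(\boldz)$, and it uses the one nearest to~$\boldw$. Hence, \textit{any} point of~$R(\boldz)$ yields an upper bound on the error. We take the point~$(1-2h/n)\boldz$ on the line through~$\boldz$. This is the usual linear estimate of a random sign that was flipped with probability~$h/n$, and the blocks play no role in it.

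\subsection{Technical lemmas}
\begin{lemma}\label{lemma:line}
    Let~$\rho=1-2h/n$. If~$\boldw,\boldz\in\{\pm1\}^n$ satisfy~$d_H(\boldw,\boldz)\le h$, then~$\norm{\boldw-\rho\boldz}_2^2\le 4h(1-h/n)$.
\end{lemma}
\begin{proof}
    Since~$\rho\ge0$ and~$\boldw\boldz^\intercal\ge n-2h=\rho n$,
    \begin{align*}
        \norm{\boldw-\rho\boldz}_2^2&=n-2\rho\,\boldw\boldz^\intercal+\rho^2n\\
        &\le n(1-\rho^2)=4h(1-h/n).\qedhere
    \end{align*}
\end{proof}

The second lemma is~\cite[Lemma~6]{DR}, and amounts to majority decoding of a repetition code.

\begin{lemma}\label{lemma:majority}
    A vector~$\boldg\in\Gamma$ is determined by~$\boldw$ and the coset~$V\oplus\boldw\oplus\boldg$.
\end{lemma}
\begin{proof}
    These determine each~$\boldg\vert_{S_i}$ up to sign, and only one of the two signs gives a strict majority of~$+1$ entries.
\end{proof}

\subsection{The algorithm}\label{section:algorithm}
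The parties agree in advance on a one-to-one labeling of the cosets by strings of~$n-t$ bits, and on a basis of the space~$R(\boldz)$ of each coset.
\begin{enumerate}
    \item The server draws~$\boldg$ uniformly from~$\Gamma$, independently of~$\boldw$, sets~$\boldz=\boldw\oplus\boldg$, and publishes the label~$\boldq$ of~$V\oplus\boldz$.
    \item The user returns~$\boldv_1\boldx^\intercal,\ldots,\boldv_t\boldx^\intercal$, where~$\boldv_1,\ldots,\boldv_t$ is the agreed basis of~$R(\boldz)$.
    \item The server writes the orthogonal projection of~$\boldw$ onto~$R(\boldz)$ as~$\boldw'=\sum_i\alpha_i\boldv_i$, and outputs~$\sum_i\alpha_i\boldv_i\boldx^\intercal=\boldw'\boldx^\intercal$.
\end{enumerate}
By construction, the publication cost is~$n-t$ and the user-privacy is~$t$.

\begin{theorem}\label{theorem:main}
    For every partition, labeling, and choice of bases,
    \begin{align*}
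        |\boldw\boldx^\intercal-\boldw'\boldx^\intercal|&\le2\norm{\boldx}_2\sqrt{h(1-h/n)},\\
        I(W;Q)&=n-t-\log|\Gamma|.
    \end{align*}
\end{theorem}
\begin{proof}
    Since~$\rho\boldz\in R(\boldz)$, we have~$\norm{\boldw-\boldw'}_2\le\norm{\boldw-\rho\boldz}_2$. Lemma~\ref{lemma:line} and the Cauchy--Schwarz inequality give the error bound.

    As~$\boldw$ is uniform and independent of~$\boldg$, the vector~$\boldz$ is uniform, and so is its coset. Thus~$H(Q)=n-t$. By Lemma~\ref{lemma:majority}, for each fixed~$\boldw$ the query is uniform over~$|\Gamma|$ values. Thus~$H(Q|W)=\log|\Gamma|$, and subtracting gives~$I(W;Q)$.
\end{proof}

To obtain Theorem~\ref{theorem:DR}, we check that the algorithm of~\cite{DR} is an instance of the one above. It labels a coset by its syndrome, fixes a member~$\boldu$ of that coset, and sets~$\boldv_i\vert_{S_r}=L_{i,r}\boldu\vert_{S_r}$, where~$L$ is a Hadamard matrix, i.e., a~$\pm1$ matrix with~$LL^\intercal=tI_t$. These~$t$ vectors lie in~$R(\boldz)$ and satisfy~$\boldv_i\boldv_j^\intercal=\frac{n}{t}(LL^\intercal)_{i,j}$, so they form an orthogonal basis with squared norms~$n$. The projection therefore has coefficients~$\alpha_i=\frac1n\boldw\boldv_i^\intercal$, which are exactly those prescribed in~\cite[Eq.~(6)]{DR}. This proves Theorem~\ref{theorem:DR}.

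A more convenient basis, used for exact retrieval in~\cite{DRBR}, lets~$\boldv_i$ equal~$\boldu$ on~$S_i$ and zero elsewhere. It is available for every partition, so neither a Hadamard matrix nor the divisibility of~$n$ by~$t$ is needed.

\section{Lower Bounds for Linear Decoding}\label{section:lowerbound}
We now consider arbitrary protocols. Say that a protocol has \textit{linear decoding with error~$\epsilon$} if, for every pair~$(\boldw,\boldq)$ of positive probability, some~$\boldw'$ in~$R_\boldq\triangleq\operatorname{Span}_\bR\{\boldv_i\}_{i=1}^\ell$ satisfies~$|(\boldw-\boldw')\boldx^\intercal|\le\epsilon$ whenever~$\norm{\boldx}_2\le1$. Taking a unit vector~$\boldx$ parallel to~$\boldw-\boldw'$ shows that
\begin{align}\label{equation:near}
    d_2(\boldw,R_\boldq)\le\epsilon.
\end{align}
For such protocols,~\cite[Thm.~4]{DR} states that~$I(W;Q)\ge n-\log\mu(\ell,n,\epsilon')$, where~$\epsilon'=\epsilon\sqrt{\ln(n)+1}$ and
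\begin{align*}
    \mu(\ell,n,\epsilon')=2\sum_{j=0}^{\ell-1}\binom{n-1}{j}\cdot\sum_{j=0}^{\floor{\epsilon'^2}}\binom{n}{j}.
\end{align*}
The proof there counts the orthants that meet~$R_\boldq$ by means of hyperplane arrangements, and then the sign vectors near each orthant. We instead average the squared distance over a cube of lower dimension.

A set~$A\subseteq\{\pm1\}^m$ \textit{shatters}~$T\subseteq[m]$ if its restrictions to~$T$ exhaust~$\{\pm1\}^T$. We recall the Sauer--Shelah lemma~\cite{Sauer,Shelah}, in Pajor's form~\cite{Pajor}, with its standard proof.

\begin{lemma}\label{lemma:Sauer}
    Every~$A\subseteq\{\pm1\}^m$ shatters at least~$|A|$ sets.
\end{lemma}
\begin{proof}
    This is clear for~$m=0$. For~$m\ge1$, split~$A$ by its last entry into~$A_+,A_-\subseteq\{\pm1\}^{m-1}$. If either part shatters~$T$ then so does~$A$, and if both do then~$A$ also shatters~$T\cup\{m\}$. By induction,~$A$ shatters at least~$|A_+|+|A_-|$ sets.
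\end{proof}

We combine this with the well-known formula for the mean squared distance from a random sign vector to a subspace (e.g.,~\cite[Sec.~2]{TaoVu}). Related questions on approximating sign vectors by subspaces are studied in the theory of Kolmogorov widths~\cite{Malykhin}.

\begin{theorem}\label{theorem:lower}
    Linear decoding with error~$\epsilon$ implies that~$I(W;Q)\ge n-\log\nu$, where
    \begin{align*}
        \nu\triangleq2\sum_{j=0}^{\ell+\floor{\epsilon^2}-1}\binom{n-1}{j}\le\mu(\ell,n,\epsilon)\le\mu(\ell,n,\epsilon').
    \end{align*}
\end{theorem}
\begin{proof}
    Fix~$\boldq$, and let~$A$ be the set of sign vectors within distance~$\epsilon$ of~$R_\boldq$. By~\eqref{equation:near} we have~$H(W|Q=\boldq)\le\log|A|$, so it suffices to show that~$|A|\le\nu$.

    Suppose that~$A$ shatters~$T$. Then every~$\boldy\in\{\pm1\}^T$ is within distance~$\epsilon$ of the restricted space~$R_\boldq\vert_T$, whose dimension is at most~$\ell$. Let~$P$ be the matrix of the orthogonal projection onto the orthogonal complement of this space in~$\bR^T$. Averaging over a uniform~$\boldy$ gives
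    \begin{align*}
        \epsilon^2\ge\bE[\boldy P\boldy^\intercal]=\operatorname{tr}P\ge|T|-\ell,
    \end{align*}
    and hence~$|T|\le\ell+\floor{\epsilon^2}$.

    Define~$A_+$ as in the proof of Lemma~\ref{lemma:Sauer}. Since~$A=-A$, we have~$|A|=2|A_+|$, and whenever~$A_+$ shatters~$T$, the set~$A$ shatters~$T\cup\{n\}$. So~$A_+$ shatters only sets of size at most~$\ell+\floor{\epsilon^2}-1$, and Lemma~\ref{lemma:Sauer} yields~$|A|\le\nu$.

    Finally,~$\nu\le\mu(\ell,n,\epsilon)$ because every set of size at most~$\ell-1+\floor{\epsilon^2}$ is the union of a set of size at most~$\ell-1$ and a set of size at most~$\floor{\epsilon^2}$. The last inequality holds since~$\epsilon\le\epsilon'$.
\end{proof}

We conclude by comparing with the algorithm. For~$\ell=t=n^{1-\delta}$ with~$0<\delta<1$ and~$h$ fixed, the algorithm hides~$H(W|Q)=t+O(\log n)$ bits, whereas both~$\log\mu$ and~$\log\nu$ are of order~$t\log n$. Deng and Raviv asked for this gap to be closed, and for a bound that is useful when~$\ell\ge n/\log n$. The next theorem, proved in the appendix, addresses both questions. Here~$H_2$ is the binary entropy function.

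\begin{theorem}\label{theorem:sharp}
    For~$0\le h\le n/2$, linear decoding with error~$2\sqrt{h(1-h/n)}$ implies that
    \begin{align*}
        I(W;Q)\ge n-\left(\sqrt{\ell}+\sqrt{nH_2(h/n)}\right)^2.
    \end{align*}
\end{theorem}

In the regime above~$nH_2(h/n)=O(\log n)$. Hence, no linear protocol with the same user-privacy and error guarantee hides more than~$t+O(\sqrt{t\log n})$ bits, and the number of bits hidden by the algorithm is optimal up to a factor of~$1+o(1)$. Moreover, if~$h=o(n)$ then~$I(W;Q)\ge n-\ell-o(n)$ for every~$\ell$. We do not determine the second-order term.

\appendices
\section{Proof of Theorem~\ref{theorem:sharp}}
We reveal the coordinates one at a time, in the spirit of Odlyzko's bound on the number of sign vectors in a subspace~\cite{Odlyzko}. Their order is chosen greedily, as in the column pivoting of Businger and Golub~\cite{BG}. Let~$c_j=\max\{0,1-\ell/j\}$.

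\begin{lemma}\label{lemma:pivot}
    Let~$R$ be a subspace of~$\bR^n$ of dimension at most~$\ell$. The coordinates can be ordered so that every random vector~$Y\in\{\pm1\}^n$ satisfies
    \begin{align*}
        \bE[d_2(Y,R)^2]\ge\sum_{j=1}^nc_j\sigma_j,
    \end{align*}
    where~$\sigma_j=\bE[\operatorname{Var}(Y_j|Y_1,\ldots,Y_{j-1})]$.
\end{lemma}
\begin{proof}
    We use induction on~$n$, the case~$n=0$ being trivial. The standard unit vectors satisfy~$\sum_jd_2(\bolde_j,R)^2=n-\dim R\ge n-\ell$, so we may choose the last coordinate so that~$a\triangleq d_2(\bolde_n,R)^2\ge c_n$. Let~$R'=R\vert_{[n-1]}$, which also has dimension at most~$\ell$.

    For fixed~$\boldy\in\bR^{n-1}$, the function~$s\mapsto d_2((\boldy,s),R)^2$ is a nonnegative polynomial of degree at most two. Its coefficient of~$s^2$ is~$a$, and its minimum is~$d_2(\boldy,R')^2$. Hence,
    \begin{align*}
        d_2((\boldy,s),R)^2=d_2(\boldy,R')^2+a(s-f(\boldy))^2
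    \end{align*}
    for some real~$f(\boldy)$; this includes the case~$a=0$, in which the polynomial is constant. Substitute~$Y$ and take expectations. The last term contributes at least~$c_n\sigma_n$, since the conditional mean minimizes the mean squared error. The induction hypothesis for~$R'$ bounds the other term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:sharp}]
    Let~$\varphi(v)$ be the entropy of a~$\pm1$ variable with variance~$v\in[0,1]$, so that~$\varphi(4p(1-p))=H_2(p)$. The Taylor series of~$H_2$ at~$1/2$ gives
    \begin{align*}
        \varphi(v)=1-\frac{1}{\ln2}\sum_{k\ge1}\frac{(1-v)^k}{2k(2k-1)},
    \end{align*}
    so~$\varphi$ is increasing and concave. As~$\varphi(0)=0$, it follows that~$c\varphi(v)\le\varphi(cv)$ for~$c\in[0,1]$.

    Fix~$\boldq$, let~$Y$ be distributed as~$W$ given~$Q=\boldq$, and order the coordinates by Lemma~\ref{lemma:pivot} with~$R=R_\boldq$. By~\eqref{equation:near} we have~$\sum_jc_j\sigma_j\le4h(1-h/n)$. Put~$\eta_j=H(Y_j|Y_1,\ldots,Y_{j-1})$. Jensen's inequality gives~$\eta_j\le\varphi(\sigma_j)$, and then
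    \begin{align*}
        \sum_{j=1}^nc_j\eta_j\le\sum_{j=1}^n\varphi(c_j\sigma_j)&\le n\varphi\Big(\frac1n\sum_{j=1}^nc_j\sigma_j\Big)\\
        &\le nH_2(h/n)\triangleq B.
    \end{align*}
    Now let~$\lambda>0$. The indices~$j\le\ell+\lambda$ contribute at most~$\ell+\lambda$ to~$H(Y)=\sum_j\eta_j$, and all other indices have~$c_j\ge\lambda/(\ell+\lambda)$. Therefore,
    \begin{align*}
        H(Y)\le\ell+\lambda+(1+\ell/\lambda)B.
    \end{align*}
    The infimum of the right-hand side over~$\lambda>0$ is~$(\sqrt{\ell}+\sqrt{B})^2$. Averaging over~$\boldq$ and using~$I(W;Q)=n-H(W|Q)$ completes the proof.
\end{proof}

\end{document}
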